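# Resilient Estimation from Flawed Studies: Product Bias and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A randomized trial may lack external validity, and an observational study may be confounded. Parikh et al. (2023) showed that no estimator built from the two is valid whenever an unknown one of them is sound. We show that the remedy is a third study that has *both* flaws. If some trial participants choose their treatment as they would outside the trial, a doubly resilient estimator exists, for an unobserved confounder of any form. The minimax bias falls from the order of the smaller violation to exactly the product of the two. We then consider $k$ flaws in an arbitrary causal system and characterize the collections of studies that admit resilient estimators. Our main theorem is a sharp threshold. Suppose flaw $j$ affects at most a fraction $\varepsilon_j$ of units and a study can repair at most $d$ flaws. Above $d\approx\sum_j\min(1,2\varepsilon_j)$, the studies jointly determine the target up to an exponentially small error, even if each is useless alone. Below it, in the worst case, they carry no information about the target.

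**Keywords:** Data Fusion, Double Resilience, External Validity, Unobserved Confounding, Triangulation

## 1 Introduction

Studies of a causal question usually remove some sources of bias and retain others. A trial removes confounding but enrolls a selected population. An observational study covers the right population but lets units select their treatment. When the two disagree, an analyst would like an estimator that is correct whichever study is at fault. Parikh et al. (2023) named this property *double resilience* and proved that it is unattainable from these two studies. This leaves open what evidence would be enough, and what can be learned when every available study is flawed.

In this paper, we answer both questions.

1. **Double resilience.** One additional trial arm, in which participants choose their treatment, makes double resilience possible. The minimax bias becomes the product of the two violations, and one estimator attains it without knowing either (Theorems 1 and 2). Root-$n$ inference remains valid if both violations are $o(n^{-1/4})$ (Theorem 3).
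2. **Many flaws.** We give a necessary and sufficient condition for a collection of studies to admit a resilient estimator. We also find the order of the minimax bias when the flaws are small (Theorems 4 and 5).
3. **A sharp threshold.** For flaws of arbitrary sizes, we find how many flaws a study must be able to repair for the target to be recoverable, including the leading constant (Theorem 6).

These results rely on studies with *more* flaws than the best ones available. The extra flaws reveal how large the bias of the better studies is.

Section 2 reviews related work, and Section 3 sets out notation and assumptions. Sections 4 and 5 treat a trial combined with an observational study. Section 6 gives the general theory, and Section 7 concludes. All proofs are in Appendix A.

## 2 Literature Review

**Combining Experimental and Observational Studies.** Most methods trust one source and use it to correct the other (Kallus et al., 2018). Athey et al. (2020) observe that the data cannot say which source is at fault, and Parikh et al. (2023) state this as an impossibility theorem. Xu et al. (2026) show that a sensitivity parameter for either violation informs the other. We ask which designs remove this ambiguity.

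**Choice Arms.** Randomizing participants between assigned and chosen treatment is an established design (Rücker, 1989; Long et al., 2008; Knox et al., 2019). It has been used to study preferences and to benchmark observational methods (Shadish et al., 2008). Our simplest functional is a difference in differences, a form usually justified by assuming equal confounding in two groups (Sofer et al., 2016). We do not assume equal confounding bias. We show that the error is a product of two violations and that this product is optimal.

**Triangulation.** Lawlor et al. (2016) recommend comparing studies with unrelated biases. Formal methods typically need at least one valid analysis (Rosenbaum, 2011; Yang et al., 2026), or diagnostics that separate valid from invalid models (Bhattacharya et al., 2026). García Meixide and Ríos Insua (2026) review this area. Arkhangelsky and Imbens (2022) obtain identification under either of two assumptions for panel data. In our setting no study needs to be even approximately valid.

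**Mathematical Tools.** Section 6 measures flaws by contamination, as in Horowitz and Manski (1995). The duality behind Lemma 1 is standard in optimal recovery (Donoho, 1994). Complex analysis was applied to related linear programs by Moitra and Saks (2013) and Polyanskiy et al. (2017). The weights in Theorem 5 truncate an anchored decomposition (Kuo et al., 2010), and the counting bound in Theorem 4 is that of Frankl and Pach (1983).

For equal flaw sizes, our problem reduces to weighted polynomial approximation on a disk. Pritsker and Varga (1997) give an asymptotic criterion for such approximation in the uniform norm, and the constant 2 corresponds to their critical radius. We need finite-degree bounds in the coefficient norm, uniform in the flaw size, and prove them directly. The projection step resembles arguments for Toeplitz determinants (Basor and Widom, 2000).

## 3 Preliminaries

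### 3.1 Notation

Each unit has covariates $X$, a binary treatment $T$, potential outcomes $Y(0),Y(1)\in[0,1]$, and an observed outcome $Y=Y(T)$. An unobserved variable $U$ takes values in an arbitrary standard Borel space. Each unit belongs to one of three groups:

- $Z=0$: the observational study;
- $Z=1$: the randomized arm of the trial;
- $Z=2$: the *choice arm* of the trial, where treatment is selected as in ordinary practice.

Let $S=\mathbf 1[Z\ne0]$ indicate trial participation, and let $p(x)=\Pr(S=1\mid X=x)$. Suppressing $x$ and $t$, write
$$\mu_z=\mathbb E[Y\mid X=x,T=t,Z=z],\qquad e_z=\Pr(T=t\mid X=x,Z=z),$$
$$\psi=\mathbb E[Y(t)\mid X=x,S=0].$$
Let $\pi_s$ be the law of $U$ given $X=x$ and $S=s$.

### 3.2 Assumptions

**B1 (Data Distribution)** Units are iid, and $\Pr(Z=z,T=t\mid X)\ge c_0>0$ for all $z,t$.

**B2 (Internal Validity)** $Z\perp U\mid X,S=1$, and $T\perp U\mid X,Z=1$.

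**B3 (Latent Ignorability)** $Y(t)\perp(Z,T)\mid X,U$ for each $t$.

**B4 (Common Choice Mechanism)** $\Pr(T=t\mid X=x,U=u,Z=z)$ is the same function $q(u)$ for $z=0$ and $z=2$.

We assume neither external validity nor ignorability. Their violations at $x$ are measured by
$$a=\mathrm{TV}(\pi_0,\pi_1),\qquad b=\sup_u\left|\frac{q(u)}{e_0}-1\right|.$$

**Discussion of Assumptions.** B1–B3 express overlap, randomization, and the absence of a direct effect of participation. Under them, $\mathbb E[Y(t)\mid X=x]=p\mu_1+(1-p)\psi$, so only $\psi$ is in question.

B4 defines the new arm, and it is a substantive requirement. It fails if enrolling changes how a given patient's treatment is chosen. It allows the choice to be confounded to any degree, and it allows the two populations to differ in any way.

The conditions $a=0$ and $b=0$ say that $U$ is unrelated to participation and to treatment choice, respectively. They are graphical forms of external validity and ignorability, and they imply assumptions A3 and A4 of Parikh et al. (2023). Theorem 2 shows that these stronger forms do not by themselves remove the impossibility.

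## 4 Possibility of Double Resilience

**Definition (Double Resilience).** A functional of the observed law is *doubly resilient* if it equals $\psi$ whenever $a=0$ or $b=0$.

Consider the two functionals
$$\psi^*=\mu_0+\mu_1-\mu_2,\qquad \psi^\circ=\mu_1+\left(\mu_0-\tfrac12\right)-\frac{e_2}{e_0}\left(\mu_2-\tfrac12\right).$$

**Theorem 1 (Doubly Resilient Estimators Exist).** *Under B1–B4,*
$$|\psi^*-\psi|\le2ab,\qquad|\psi^\circ-\psi|\le ab.$$
*Both functionals are therefore doubly resilient. The assumption that holds may differ from one covariate value to another.*

If the trial is externally valid, the choice arm replicates the observational study, so $\mu_2$ cancels $\mu_0$. If there is no confounding, it replicates the randomized arm, so $\mu_2$ cancels $\mu_1$. In each case the valid study remains. The contrasts $\mu_0-\mu_2$ and $\mu_1-\mu_2$ also give a separate falsification test for each assumption.

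The *minimax bias* over a class of laws is the smallest worst-case absolute error of any functional of the observed law.

**Theorem 2 (From the Minimum to the Product).** *Take no covariates, and fix the group probabilities, the randomization probability and $e_0$. Let $0<\bar a\le1/4$ and $0<\bar b<\min\{1,(1-e_0)/e_0\}$. Consider all laws satisfying B1–B4 with $a\le\bar a$ and $b\le\bar b$.*

1. *If only groups 0 and 1 are observed, no doubly resilient functional exists. The minimax bias for $\psi$ lies between $\min(\bar a,\bar b/4)$ and $\min(\bar a,\bar b/2)$.*
2. *If all three groups are observed, the minimax bias is exactly $\bar a\bar b$, and $\psi^\circ$ attains it.*

For example, take $e_0=1/2$, $\bar a=0.05$ and $\bar b=0.2$. The choice arm lowers the minimax bias from $0.05$ to $0.01$.

## 5 Treatment Effect Estimation

We estimate $\tau=\mathbb E[Y(1)-Y(0)]$ through $\psi^*$, using double machine learning (Chernozhukov et al., 2018). Let $r_z=\Pr(Z=z,T=t\mid X)$, and set
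$$\alpha_0=\frac{1-p}{r_0},\qquad\alpha_1=\frac1{r_1},\qquad\alpha_2=-\frac{1-p}{r_2},$$
$$\Lambda(t)=\mu_1+(1-S)(\mu_0-\mu_2)+\sum_{z=0}^2\alpha_z\,\mathbf 1[Z=z,T=t]\,(Y-\mu_z).$$

**Stage 1:** Split the sample into a fixed number of folds. For each fold, estimate the $\mu_z$ and $\alpha_z$ from the other folds.

**Stage 2:** Let $\hat\tau$ and $\hat\Gamma^2$ be the sample mean and variance of the fitted values of $\Lambda(1)-\Lambda(0)$.

**B5 (Nuisance Estimation)** For each $z$ and $t$, we have $\hat\mu_z\in[0,1]$ and $|\hat\alpha_z|\le1/c_0$. The two $L^2$ errors are $o_P(1)$, and their product is $o_P(n^{-1/2})$.

Write $b_t$ for the value of $b$ at treatment $t$.

**Theorem 3 (Inference under Two Violations).** *Take any sequence of laws satisfying B1–B5, with $c_0$ fixed and $\mathrm{Var}(\Lambda(1)-\Lambda(0))$ bounded away from zero. Let $\tau^*=\mathbb E[\Lambda(1)-\Lambda(0)]$. Then*
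$$\frac{\sqrt n(\hat\tau-\tau^*)}{\hat\Gamma}\xrightarrow{d}\mathcal N(0,1),\qquad|\tau^*-\tau|\le2\,\mathbb E[(1-p)\,a\,(b_0+b_1)].$$

The usual Wald interval is thus valid for $\tau$ if either assumption holds. It is also valid if both fail and $\|a\|_2\|b_0+b_1\|_2=o(n^{-1/2})$. The product condition familiar for nuisance estimates now applies to the identifying assumptions themselves.

## 6 Resilience to Many Violations

### 6.1 Flawed Studies

A *causal system* generates a finite sequence of variables, each drawn from a Markov kernel given its predecessors. Any of the variables may be latent. For $k$ of the steps, there is an ideal kernel $K_j$ and a flawed kernel $\tilde K_j$. These steps may describe recruitment, treatment assignment, adherence or measurement.

*Study $C$*, for $C\subseteq[k]$, uses the flawed kernel at the steps in $C$ and the ideal kernel elsewhere. As in B4, a flaw acts through the same kernel in every study that has it.

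Each study records a variable $W$. For a known function $h$ with values in $[0,1]$ that attains both endpoints, let $\nu_C$ be the mean of $h(W)$ in study $C$. The target is $\nu_\varnothing$, the result of the ideal study. A *design* $\mathcal C$ is a family of studies that can be run. All kernels are unknown.

Flaw $j$ has *size at most $\varepsilon_j$* if
$$\tilde K_j\ge(1-\varepsilon_j)K_j .$$
That is, the step runs correctly with probability $1-\varepsilon_j$ and does something arbitrary otherwise. The value $\varepsilon_j=1$ imposes no restriction. Let $\mathcal B(\mathcal C,\varepsilon)$ be the minimax bias for $\nu_\varnothing$, given the law of $W$ in each study of $\mathcal C$, over all systems with these size bounds. Guessing $1/2$ shows that $\mathcal B\le1/2$.

Section 4 has this structure with $k=2$. The ideal study draws $U$ from $\pi_0$ and assigns $t$ with probability $e_0$. One flaw replaces $\pi_0$ by $\pi_1$, and the other replaces $e_0$ by $q(U)$. With $h=\frac12+(Y-\frac12)\mathbf 1[T=t]$, the target is $\frac12+e_0(\psi-\frac12)$.

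Let $R\subseteq[k]$ contain each $j$ independently with probability $\varepsilon_j$. Let $P_C$ be the law of $R\cap C$, so that $P_\varnothing$ is the point mass at $\varnothing$.

**Lemma 1 (Exact Minimax Bias).** *For every design,*
$$2\mathcal B(\mathcal C,\varepsilon)=\min_w\Big\|P_\varnothing-\sum_{C\in\mathcal C}w_CP_C\Big\|_1=\max\{g(\varnothing):|g|\le1,\ P_Cg=0\text{ for all }C\in\mathcal C\}.$$
*For a minimizing $w$, the functional $\frac12+\sum_Cw_C(\nu_C-\frac12)$ is minimax.*

### 6.2 Resilient Designs

Let $\Delta$ be a nonempty family of subsets of $[k]$ that is closed under taking subsets. An estimator based on independent samples of fixed positive sizes is *$\Delta$-resilient* if it is unbiased for $\nu_\varnothing$ whenever $\{j:\tilde K_j\ne K_j\}\in\Delta$.

**Theorem 4 (Characterization of Resilience).** *A design $\mathcal C$ admits a $\Delta$-resilient estimator if and only if there are weights $(w_C)_{C\in\mathcal C}$ with*
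$$\sum_{C\supseteq H}w_C=\mathbf 1[H=\varnothing]\qquad\text{for all }H\in\Delta.\tag{1}$$
*For such weights, every system satisfies*
$$\Big|\sum_Cw_C\nu_C-\nu_\varnothing\Big|\le\sum_{H\notin\Delta}2^{|H|-1}\Big|\sum_{C\supseteq H}w_C\Big|\prod_{j\in H}\varepsilon_j.\tag{2}$$
*If $\varnothing\notin\mathcal C$, resilience to every set of at most $r$ violations requires at least $2^{r+1}-1$ studies.*

For $r=1$, two flawed studies never suffice, whatever their flaws are. The three groups of Section 4 are therefore the fewest possible.

We now suppose that a study can repair at most $d$ flaws. The available design is
$$\mathcal D_d=\{C\subseteq[k]:|C|\ge k-d\}.$$
Write $\sigma_r(\varepsilon)=\sum_{|H|=r}\prod_{j\in H}\varepsilon_j$.

**Theorem 5 (Small Flaws).** *Let $d<k$. Give each study that repairs $i\le d$ flaws the weight $(-1)^{d-i}\binom{k-i-1}{d-i}$. The weighted sum of the $\nu_C$ has bias at most $2^d\sigma_{d+1}(\varepsilon)$. If $\sum_j\varepsilon_j\le1$, then*
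$$\tfrac12\exp(-d)\,\sigma_{d+1}(\varepsilon)\le\mathcal B(\mathcal D_d,\varepsilon)\le2^d\sigma_{d+1}(\varepsilon).$$

These weights do not depend on $\varepsilon$, and the bias vanishes if at most $d$ flaws are present.

### 6.3 A Sharp Threshold

Our main result covers flaws that are not small in total. Almost every unit in every study may then be affected by several of them.

**Theorem 6 (Threshold for Recovery).** *For each $\delta\in(0,1)$ there are constants $c_1,c_2>0$, depending only on $\delta$, with the following property. For any $k$, any $\varepsilon\in[0,1]^k$ and any integer $d\ge0$, let*
$$D=\sum_{j=1}^k\min(1,2\varepsilon_j).$$

1. *If $d\ge(1+\delta)D$, then $\mathcal B(\mathcal D_d,\varepsilon)\le c_1\exp(-c_2d)$.*
2. *If $d\le(1-\delta)D-c_1$, then $\mathcal B(\mathcal D_d,\varepsilon)=1/2$. In fact, two systems with targets 0 and 1 give identical data in every study of $\mathcal D_d$.*

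Suppose there are very many flaws, each of size $0.05$. Studies that repair up to 11% of them determine the target almost exactly. Studies that repair up to 9% may say nothing about it.

Part 1 holds for every causal system, using weights that depend on the bounds $\varepsilon_j$. Part 2 is a worst case over systems, so knowledge of a particular structure can lower the threshold.

The next result shows that the more heavily flawed studies are needed. It also gives the cost in sample size.

**Proposition 1 (Role of Worse Studies, and Sample Size).** *Let all sizes equal $\varepsilon\in(0,1/4]$, and let $d<k$.*

1. *If $(1-\varepsilon)^{k-d}\le1/2$, the design of all studies that repair exactly $d$ flaws has minimax bias $1/2$.*
2. *Suppose $d\ge D$. For each $i=0,\dots,d$, observe $n$ units, each with an independent uniformly random set of $i$ flaws repaired. Some estimator has mean absolute error at most $\mathcal B(\mathcal D_d,\varepsilon)+(8/\varepsilon)^d/\sqrt n$.*
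3. *Suppose $D\ge2$. Every estimator using $n$ units in total from $\mathcal D_d$ has worst-case mean absolute error at least $\frac12\{1-\sqrt n\,(2d/k)^{\lfloor D/2\rfloor}\}$.*

Keeping only the best studies can therefore destroy all the information in the design. For small $\varepsilon$, large $D$ and $d\approx(1+\delta)D$, the sample size needed for a fixed accuracy is $(1/\varepsilon)^{\Theta(D)}$.

## 7 Conclusion

The impossibility of double resilience is a property of the two-study design. A third study that shares both flaws removes it and reduces the bias to the product of the violations. With many flaws, recovery is possible once a study can repair slightly more than $\sum_j\min(1,2\varepsilon_j)$ of them, and it fails in the worst case slightly below that level.

These results require that a flaw act in the same way wherever it is present. The threshold concerns identification, and using it is statistically expensive when $D$ is large. Natural next questions are the threshold for a known causal graph and the best allocation of participants to the choice arm.

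## References

Arkhangelsky, D. and Imbens, G. (2022). Doubly robust identification for causal panel data models. *Econometrics Journal* 25.

Athey, S., Chetty, R. and Imbens, G. (2020). Using experiments to correct for selection in observational studies. arXiv:2006.09676.

Basor, E. and Widom, H. (2000). On a Toeplitz determinant identity of Borodin and Okounkov. *Integral Equations and Operator Theory* 37.

Bhattacharya, R., Ocelli, I. and Westling, T. (2026). Robust weighted triangulation of causal effects under model uncertainty. arXiv:2603.01119.

Chernozhukov, V. et al. (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal* 21.

Donoho, D. (1994). Statistical estimation and optimal recovery. *Annals of Statistics* 22.

Frankl, P. and Pach, J. (1983). On the number of sets in a null $t$-design. *European Journal of Combinatorics* 4.

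García Meixide, C. and Ríos Insua, D. (2026). Identification multiplicity across study designs. arXiv:2611.29908.

Horowitz, J. and Manski, C. (1995). Identification and robustness with contaminated and corrupted data. *Econometrica* 63.

Kallus, N., Puli, A. and Shalit, U. (2018). Removing hidden confounding by experimental grounding. *NeurIPS*.

Knox, D., Yamamoto, T., Baum, M. and Berinsky, A. (2019). Design, identification, and sensitivity analysis for patient preference trials. *JASA* 114.

Kuo, F., Sloan, I., Wasilkowski, G. and Woźniakowski, H. (2010). On decompositions of multivariate functions. *Mathematics of Computation* 79.

Lawlor, D., Tilling, K. and Davey Smith, G. (2016). Triangulation in aetiological epidemiology. *International Journal of Epidemiology* 45.

Long, Q., Little, R. and Lin, X. (2008). Causal inference in hybrid intervention trials involving treatment choice. *JASA* 103.

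Moitra, A. and Saks, M. (2013). A polynomial time algorithm for lossy population recovery. *FOCS*.

Parikh, H., Morucci, M., Orlandi, V., Roy, S., Rudin, C. and Volfovsky, A. (2023). A double machine learning approach for combining experimental and observational studies. arXiv:2307.01449.

Polyanskiy, Y., Suresh, A. T. and Wu, Y. (2017). Sample complexity of population recovery. *COLT*.

Pritsker, I. and Varga, R. (1997). Weighted polynomial approximation in the complex plane. *Electronic Research Announcements of the AMS* 3, 38–44.

Rosenbaum, P. (2011). Some approximate evidence factors in observational studies. *JASA* 106.

Rücker, G. (1989). A two-stage trial design for testing treatment, self-selection and treatment preference effects. *Statistics in Medicine* 8.

Shadish, W., Clark, M. and Steiner, P. (2008). Can nonrandomized experiments yield accurate answers? *JASA* 103.

Sofer, T., Richardson, D., Colicino, E., Schwartz, J. and Tchetgen Tchetgen, E. (2016). On negative outcome control of unobserved confounding as a generalization of difference-in-differences. *Statistical Science* 31.

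Xu, S., Nabi, R., Underwood, M. and Scharfstein, D. (2026). Inferring comprehensive cohort causal effects in the presence of unmeasured confounding and missing outcomes. arXiv:2606.28741.

Yang, J., Bhattacharya, R., Bai, H. and Westling, T. (2026). Robust and adaptive causal inference under model uncertainty. arXiv:2612.37937.

## Appendix A. Theoretical Results

### A.1 Proof of Theorem 1

Let $m(u)=\mathbb E[Y(t)\mid X=x,U=u]$. By B2–B4, $\psi=\int m\,d\pi_0$ and $\mu_1=\int m\,d\pi_1$. For any constant $c$, we also have
$$e_0(\mu_0-c)=\int(m-c)q\,d\pi_0,\qquad e_2(\mu_2-c)=\int(m-c)q\,d\pi_1.$$
Therefore
$$\mu_1+(\mu_0-c)-\frac{e_2}{e_0}(\mu_2-c)-\psi=\int(m-c)\Big(\frac q{e_0}-1\Big)\,d(\pi_0-\pi_1).$$
The right side is at most $2ab\sup|m-c|$ in absolute value. Take $c=\mu_2$ for $\psi^*$ and $c=1/2$ for $\psi^\circ$. ∎

### A.2 Proof of Theorem 2

**Upper bounds.** Theorem 1 gives the bound for three groups. For two groups, $|\mu_1-\psi|\le a$ and
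$$|\mu_0-\psi|=\Big|\int(m-\tfrac12)(q/e_0-1)\,d\pi_0\Big|\le b/2.$$

**Lower bounds.** Let $U=(G,A)\in\{-1,1\}^2$ and $q=e_0(1+\bar bA)$. Compare the two models $Y(t)=(1\pm G)/2$. In both, $Y(1-t)$ is an independent fair coin. For $0<c\le1/2$, set
$$\pi_0(G,A)=\tfrac14\{1+c(\bar b-A)G\}.$$
Under $\pi_0$ we have $\mathbb EA=0$, $\mathbb EG=c\bar b$ and $\mathbb E[GA]=-c$. Hence $\mathbb Eq=e_0$ and $\mathbb E[Gq]=0$. In both models $b=\bar b$ and $\mu_0=1/2$, while $\psi=(1\pm c\bar b)/2$.

For three groups, take $\pi_1$ uniform and $c=2\bar a$. Then $a=\bar a$, $e_2=e_0$ and $\mu_1=\mu_2=1/2$. The observed laws coincide, and the targets differ by $2\bar a\bar b$.

For two groups, take $\pi_1=\frac14(1-cAG)$ and $c=\min(1/2,2\bar a/\bar b)$. Then $a=c\bar b/2\le\bar a$ and $\mu_1=1/2$. The observed laws coincide, and the targets differ by $2\min(\bar a,\bar b/4)$.

**No double resilience with two groups.** Let $U=G$, $Y(t)=(1+G)/2$ and $c=\min(\bar a,\bar b)$, with $\pi_1$ uniform. In one model, $\pi_0=\pi_1$ and $q=e_0(1+cG)$, so $a=0$. In the other, $\pi_0(G)=(1+cG)/2$ and $q=e_0$, so $b=0$. Both give $\mu_1=1/2$ and $\mu_0=(1+c)/2$. Their targets are $1/2$ and $(1+c)/2$. ∎

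### A.3 Proof of Theorem 3

We have $\mathbb E\Lambda(t)=\mathbb E[p\mu_1+(1-p)\psi^*]$, so Theorem 1 gives the bias bound.

Condition on the training folds. Since $(r_0\alpha_0,r_1\alpha_1,r_2\alpha_2)=(1-p,1,p-1)$,
$$\mathbb E[\hat\Lambda(t)-\Lambda(t)]=\sum_z\mathbb E[r_z(\hat\alpha_z-\alpha_z)(\mu_z-\hat\mu_z)]=o_P(n^{-1/2}).$$
Boundedness and B5 also give $\|\hat\Lambda(t)-\Lambda(t)\|_2=o_P(1)$. By Chebyshev's inequality within each fold, $\hat\tau$ equals the sample mean of $\Lambda(1)-\Lambda(0)$ plus $o_P(n^{-1/2})$.

These summands are uniformly bounded, and their variance is bounded below. Lyapunov's theorem therefore applies along the sequence. The same bounds show that $\hat\Gamma^2$ differs from this variance by $o_P(1)$. ∎

### A.4 Proof of Lemma 1

Write $\tilde K_j=(1-\varepsilon_j)K_j+\varepsilon_jK_j'$ for a kernel $K_j'$. Let $f(A)\in[0,1]$ be the mean of $h(W)$ when $K_j'$ is used for $j\in A$ and $K_j$ is used otherwise. Expanding the product of kernels gives
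$$\nu_C=\mathbb Ef(R\cap C)=P_Cf.\tag{3}$$

Conversely, every $f:2^{[k]}\to[0,1]$ arises in this way. Let a latent $U_j$ equal 0 under $K_j$ and be an independent Bernoulli$(\varepsilon_j)$ under $\tilde K_j$. Let $W$ take two fixed values, at which $h$ is 0 and 1, with $\Pr(h(W)=1\mid U)=f(\{j:U_j=1\})$. Call this the *binary system* for $f$. In it, $\nu_C$ determines the law of $W$ in study $C$.

By (3), the functional in the lemma has error $(\sum_Cw_CP_C-P_\varnothing)(f-\frac12)$. So $2\mathcal B$ is at most the stated minimum. That minimum equals the stated maximum by $\ell^1$–$\ell^\infty$ duality.

For a maximizing $g$, the binary systems for $(1\pm g)/2$ give identical data, and their targets differ by $g(\varnothing)$. So $2\mathcal B\ge g(\varnothing)$. ∎

### A.5 Proof of Theorem 4

Write $f(A)=\sum_{H\subseteq A}\hat f(H)$, where $\hat f(H)=\sum_{A\subseteq H}(-1)^{|H\setminus A|}f(A)$. For $H\ne\varnothing$ we have $|\hat f(H)|\le2^{|H|-1}$. By (3),
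$$\nu_C=\sum_{H\subseteq C}\hat f(H)\prod_{j\in H}\varepsilon_j.$$
Thus (1) implies (2). If the set of violations is $F\in\Delta$, take $\varepsilon_j=\mathbf 1[j\in F]$. The right side of (2) vanishes, so the weighted sum of sample means is unbiased.

Conversely, take a resilient estimator. On binary systems its expectation is a polynomial $\Psi$ in $(\nu_C)_{C\in\mathcal C}$. For $H\in\Delta$, use $\varepsilon_j=\mathbf 1[j\in H]$ and $f(A)=\frac12+s\mathbf 1[H\subseteq A]$. Unbiasedness gives
$$\Psi\big((\tfrac12+s\mathbf 1[H\subseteq C])_C\big)=\tfrac12+s\mathbf 1[H=\varnothing].$$
Differentiating at $s=0$ shows that $w=\nabla\Psi(\frac12,\dots,\frac12)$ satisfies (1).

For the count, let $v_C=w_C-\mathbf 1[C=\varnothing]$. This vector is nonzero, and $\sum_{C\supseteq H}v_C=0$ for $|H|\le r$. We claim that any such vector has at least $2^{r+1}$ nonzero entries. The case $r=0$ is clear. For $r\ge1$, choose $j$ lying in some but not all sets of the support. The restrictions of $v$ to $\{C\ni j\}$ and $\{C\not\ni j\}$ are nonzero and satisfy the condition for $r-1$. Induction proves the claim. ∎

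### A.6 Comparing Collections of Flaws

Write $\beta(\varepsilon,d)=2\mathcal B(\mathcal D_d,\varepsilon)\in[0,1]$, and set $\beta(\varepsilon,-1)=1$ for the empty design. This quantity is nonincreasing in $d$ and vanishes for $d\ge k$. For a single flaw, Lemma 1 gives
$$\beta(\varepsilon,0)=\min\{1,\varepsilon/(1-\varepsilon)\}.\tag{4}$$

**Lemma 2 (Comparison).**

1. *Suppose there are disjoint blocks $I_1,\dots,I_{k'}\subseteq[k]$ with $1-\prod_{j\in I_i}(1-\varepsilon_j)\ge\varepsilon_i'$ for each $i$. Then $\beta(\varepsilon',d)\le\beta(\varepsilon,d)$.*
2. *Partition the flaws into groups with size vectors $\varepsilon^{(l)}$. If $d_l\ge0$ and $\sum_ld_l\le d$, then $1+\beta(\varepsilon,d)\le\prod_l\{1+\beta(\varepsilon^{(l)},d_l)\}$.*
3. *For such a partition, if $d_l\ge-1$ and $\sum_l(d_l+1)>d$, then $\beta(\varepsilon,d)\ge\prod_l\beta(\varepsilon^{(l)},d_l)$.*

*Proof.* (1) Let $g'$ be a maximizer in Lemma 1 for $\varepsilon'$. Given $A\subseteq[k]$, form a random set $A'\subseteq[k']$ as follows. If $A$ meets $I_i$, include $i$ independently with probability $\varepsilon_i'/\{1-\prod_{j\in I_i}(1-\varepsilon_j)\}$, reading $0/0$ as 0. Otherwise omit $i$. Put $g(A)=\mathbb Eg'(A')$, so that $|g|\le1$ and $g(\varnothing)=g'(\varnothing)$.

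Let $A\sim P_C$ with $C\in\mathcal D_d$. The indicators of $A'$ are independent. All but at most $d$ of them have mean $\varepsilon_i'$, and the rest have means at most $\varepsilon_i'$. The law of $A'$ is thus a mixture of the laws of studies for $\varepsilon'$ that repair at most $d$ flaws. Hence $P_Cg=0$.

(2) Take the product of the optimal weights for the groups and expand, using multiplicativity of the $\ell^1$ norm on product measures.

(3) Take the product of the optimal functions $g$ for the groups. Every study in $\mathcal D_d$ repairs at most $d_l$ flaws in some group $l$, and that factor has mean zero. ∎

### A.7 Proof of Theorem 5

For a function $F$ of the repaired set $J$, the identity $\sum_{l\le d-i}(-1)^l\binom{k-i}l=(-1)^{d-i}\binom{k-i-1}{d-i}$ shows that the weighted sum of the values $F(J)$ equals $\sum_{|H|\le d}\hat F(H)$.

Apply this to $F(J)=f(R\setminus J)$, with $R$ fixed and $r=|R|$. Here $\hat F(H)=0$ unless $H\subseteq R$. If $r\le d$, the sum equals $F(R)=f(\varnothing)$. If $r>d$, it is the same weighted sum on the ground set $R$. Those weights add to 1, and their absolute values add to
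$$\sum_{i\le d}\binom ri\binom{r-i-1}{d-i}\le\sum_{i\le d}\binom ri\binom{r-i}{d+1-i}=(2^{d+1}-1)\binom r{d+1}.$$
Since $|f-\frac12|\le\frac12$, the error is at most $2^d\binom r{d+1}$. The upper bound follows from $\mathbb E\binom{|R|}{d+1}=\sigma_{d+1}(\varepsilon)$.

For the lower bound, partition $[k]$ into $d+1$ blocks $I_l$, possibly empty. Use parts 1 and 3 of Lemma 2, equation (4), and $\prod_{j\in I_l}(1-\varepsilon_j)^{-1}-1\ge\sum_{j\in I_l}\varepsilon_j$. Since each block sum is at most 1,
$$\beta(\varepsilon,d)\ge\prod_l\sum_{j\in I_l}\varepsilon_j.$$
Assign the flaws to blocks independently and uniformly. The right side then has mean $(d+1)!\,(d+1)^{-(d+1)}\sigma_{d+1}(\varepsilon)\ge\exp(-d)\,\sigma_{d+1}(\varepsilon)$. ∎

### A.8 Proof of Theorem 6

We first prove the theorem for flaws of equal size, with bounds that are uniform in that size. Lemma 2 then gives the general case.

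**Lemma 3 (Equal Sizes).** *Let all $k$ sizes equal $\varepsilon\in(0,1/2]$, so that $D=2\varepsilon k$.*

1. *If $0<\delta\le1$ and $d\ge(1+\delta)D$, then $\beta(\varepsilon,d)\le15\,\delta^{-2}\exp(-\delta^{3/2}d/11)$.*
2. *If $0\le d\le D-3D^{2/3}$, then $\beta(\varepsilon,d)=1$.*

#### A.8.1 Reduction to polynomials

We may assume $d<k$. Put $m=k-d$ and $\rho=\varepsilon/(1-\varepsilon)$. For a polynomial, let $\|\cdot\|_1$ be the sum of the absolute values of its coefficients.

By convexity, the minimum in Lemma 1 is attained at weights that depend only on $|C|$. A permutation-invariant signed measure on $2^{[k]}$ has the same $\ell^1$ norm as its image under $A\mapsto|A|$. The image of $P_C$ has generating function $(1-\varepsilon+\varepsilon s)^{|C|}$. Taking the span over $m\le|C|\le k$ gives
$$\beta(\varepsilon,d)=\min_{\deg P\le d}\|1-(1+\rho s)^mP(s)\|_1.\tag{5}$$
We may allow complex coefficients, since taking real parts does not increase the norm.

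#### A.8.2 Proof of Lemma 3, part 1

Put $y=\delta/3$, and define $\varepsilon'$ by $d=2(1+y)\varepsilon'k$. Set
$$\lambda=\varepsilon'k,\qquad\kappa=1-2\varepsilon',\qquad\rho'=\frac{\varepsilon'}{1-\varepsilon'}=\frac{1-\kappa}{1+\kappa}.$$
Then $\lambda\ge3d/8$, and $\kappa\ge y/2$ because $d<k$. Also
$$\gamma:=\rho'/\rho\ge\varepsilon'/\varepsilon\ge(1+\delta)/(1+y)\ge1+\delta/2.$$
Define $\varphi(s)=(1+\rho's)^m$ and
$$G(s)=s^{d+1}\frac{\varphi(s)}{\varphi(1/s)}=s^{k+1}\Big(\frac{1+\rho's}{s+\rho'}\Big)^m=\sum_{n\in\mathbb Z}G_ns^n.$$
This function is analytic for $|s|>\rho'$ and has modulus 1 on the unit circle. Let $\eta=\sum_{n\le0}|G_n|$.

*Step 1: $\eta$ is small.* Put $u=\sqrt y/2$ and $r=(1-\kappa u)/(1+\kappa u)\in(\rho',1)$. On $|s|=r$,
$$\Big|\frac{s+\rho'}{1+\rho's}\Big|\ge\frac{r-\rho'}{1-\rho'r}=\frac{1-u}{1+u}.$$
Cauchy's estimates on this circle give
$$\eta\le\frac r{1-r}\exp\{2m\operatorname{artanh}u-2k\operatorname{artanh}(\kappa u)\}.$$
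The prefactor is at most $1/(2\kappa u)\le2y^{-3/2}$. Since $\kappa-\kappa^n\le2\varepsilon'n$, the power series of $\operatorname{artanh}$ gives
$$\kappa\operatorname{artanh}u-\operatorname{artanh}(\kappa u)\le\frac{2\varepsilon'u^3}{1-u^2}.$$
Using $m=\kappa k-2y\lambda$, the exponent is therefore at most
$$4\lambda\Big(\frac{u^3}{1-u^2}-yu\Big)\le-\tfrac43\lambda y^{3/2}\le-\tfrac12dy^{3/2}.$$
Hence
$$\eta\le2y^{-3/2}\exp(-dy^{3/2}/2).\tag{6}$$

*Step 2: approximation in $L^2$.* Work in $L^2$ of the unit circle with normalized arc length. Let $H_+$ and $H_-$ be the closed spans of the powers $s^n$ with $n\ge0$ and $n<0$, respectively. Let $F$ be the orthogonal projection of the constant 1 onto $(H_-+GH_+)^\perp$.

Then $F\in H_+$ and $F/G\in H_-$. Since $\varphi$ has no zero in the closed unit disk, $P=F/\varphi$ lies in $H_+$, and
$$s^{-d-1}P=\frac{F/G}{\varphi(1/s)}\in H_-.$$
So $P$ is a polynomial of degree at most $d$.

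We claim that $\|1-F\|_{L^2}\le\eta$. This is trivial if $\eta\ge1$, so assume $\eta<1$. We have
$$\|1-F\|_{L^2}=\sup\big\{|\langle1,w\rangle|/\|w\|:0\ne w=v_-+Gv_+,\ v_\pm\in H_\pm\big\}.$$
The ratio vanishes if $v_+=0$, so normalize $\|v_+\|=1$. The part of $Gv_+$ with nonpositive frequencies involves only the $G_n$ with $n\le0$, and so has norm at most $\eta$. Thus the constant coefficient $c$ of $w$ satisfies $|c|\le\eta$. Because $\|Gv_+\|=1$, the positive frequencies of $w$ have squared norm at least $1-\eta^2$. The squared ratio is therefore at most $|c|^2/(|c|^2+1-\eta^2)\le\eta^2$, which proves the claim.

*Step 3: dilation.* The polynomial $F(s/\gamma)=(1+\rho s)^mP(s/\gamma)$ is admissible in (5). By Cauchy–Schwarz and $\gamma^2\ge1+\delta$,
$$\beta(\varepsilon,d)\le\eta\,(1-\gamma^{-2})^{-1/2}\le\eta\sqrt{2/\delta}.$$
Substituting (6) and $y=\delta/3$ proves part 1. ∎

#### A.8.3 Proof of Lemma 3, part 2

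Put $\delta=3D^{-1/3}$. The hypothesis gives $\delta\le1$ and $d\le(1-\delta)D$. Let $r=1-\delta/2$ and $\zeta=(1-r)^2/4$. Let $\omega$ be the measure on the unit circle with density
$$1-4\zeta\sum_{n\ge1}n(-r)^n\operatorname{Re}(s^n)$$
with respect to normalized arc length. The density is at least $1-r$, so $\omega$ is a probability measure. Its moments are $\int s^n\,d\omega=-2\zeta n(-r)^n$ for $n\ge1$.

For $|z|<1$, expanding the logarithm gives
$$\int\log|1-zs|\,d\omega(s)=-2\zeta\operatorname{Re}\frac{rz}{1+rz}\ge-\zeta.\tag{7}$$
This extends to $|z|=1$ by continuity, since the density is bounded. The lower bound $-\zeta$ also holds for $|z|>1$, because $|1-zs|\ge|1-s/\bar z|$ on the circle.

Let $Q=(1+\rho s)^mP$ with $\deg P\le d$ and $Q(0)\ne0$. Factor $P=Q(0)\prod_i(1-z_is)$. Apply the equality in (7) at $z=-\rho$ and the inequality at each $z_i$. This gives
$$\log\frac{\|Q\|_1}{|Q(0)|}\ge\int\log\frac{|Q|}{|Q(0)|}\,d\omega\ge\zeta\Big(\frac{2mr\rho}{1-r\rho}-d\Big).$$
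The bracket equals
$$\frac{rD-d\{1-\varepsilon(1-r)\}}{1-\varepsilon(1+r)}\ge rD-d\ge\frac{\delta D}2.$$
So the logarithm is at least $\delta^3D/32=27/32>\log2$.

Thus $\|Q\|_1\ge2|Q(0)|$, which also holds when $Q(0)=0$. It follows that
$$\|1-Q\|_1=|1-Q(0)|+\|Q\|_1-|Q(0)|\ge1.$$
By (5), $\beta(\varepsilon,d)=1$. ∎

#### A.8.4 Unequal sizes

Discard flaws of size zero. Choose an even integer $M\ge4$, depending only on $\delta$, such that $\xi=1/M$ satisfies
$$3\xi\le\delta,\qquad(1+\xi)(1+2\xi)\le(1-2\xi)(1+\delta).$$
Call a flaw *large* if $\varepsilon_j\ge1/2$, *small* if $\varepsilon_j<\xi^2$, and *medium* otherwise. Group the medium flaws by the value of $\lfloor\varepsilon_j/\xi^3\rfloor$, and put all small flaws in one further group. There are at most $M^3$ nonempty groups. Let $D_l$ be the contribution of group $l$ to $D$. Each large flaw contributes 1.

*Part 1.* We replace each group by flaws of equal size in a way that, by Lemma 2(1), can only increase $\beta$.

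- In a medium group, raise the sizes to the upper endpoint of their grid interval. This endpoint is at most $1/2$.
- In the small group, replace flaw $j$ by $n_j=\lceil\varepsilon_j/\{\alpha(1-\varepsilon_j)\}\rceil$ flaws of a common size $\alpha$. This is allowed because $(1-\alpha)^{-n_j}\ge1+n_j\alpha\ge(1-\varepsilon_j)^{-1}$.

For $\alpha$ small enough, the new contributions satisfy $D_l'\le(1+2\xi)D_l$ in every group.

Give each large flaw a budget of 1, so that its $\beta$ is zero. Give group $l$ the budget $d_l=\lceil(1+\xi)D_l'+\xi^4d\rceil$. If $d\ge M^4$, the budgets add to at most
$$(1+\xi)(1+2\xi)D+\xi d+M^3\le d.$$
Lemma 2(2) and Lemma 3(1), applied with slack $\xi$, now give
$$\beta(\varepsilon,d)\le\big\{1+15M^2\exp(-\xi^{11/2}d/11)\big\}^{M^3}-1\le c_1\exp(-c_2d).$$
Enlarging $c_1$ covers $d<M^4$.

*Part 2.* We now replace each group by flaws of equal size in a way that can only decrease $\beta$.

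- In a medium group, lower the sizes to the lower endpoint of their grid interval. Then $D_l'\ge(1-\xi)D_l$.
- Pack the small flaws greedily into blocks of total size in $[\xi,\xi+\xi^2)$, leaving a remainder of total size less than $\xi$. Each block has $1-\prod_j(1-\varepsilon_j)\ge1-\exp(-\xi)\ge\xi/(1+\xi)$. Replace it by one flaw of size $\xi/(1+\xi)$. Then $D_l'\ge(D_l-2\xi)/(1+\xi)^2\ge(1-2\xi)D_l-1$.

Set $d_l=\max\{-1,\lfloor D_l'-3(D_l')^{2/3}\rfloor\}$. By Lemma 3(2), each group has $\beta=1$ at this budget. Since $3t^{2/3}\le\xi t+4M^2$ for $t\ge0$, we have $d_l+1\ge(1-\xi)D_l'-4M^2$.

Treat each large flaw as its own group with $d_l=0$. It has $\beta=1$ by (4). Summing over all groups,
$$\sum_l(d_l+1)\ge(1-3\xi)D-4M^5-1.$$
This exceeds $d$ if $c_1\ge4M^5+2$. Lemma 2(3) then gives $\beta(\varepsilon,d)=1$. The two binary systems in the proof of Lemma 1 have targets 0 and 1. ∎

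### A.9 Proof of Proposition 1

(1) Let $\theta=(1-\varepsilon)^{k-d}\le1/2$. In Lemma 1, take $g(\varnothing)=1$ and $g=-\theta/(1-\theta)$ elsewhere.

(2) Write the optimal polynomial in (5) as $Q=\sum_{i=0}^dw_iv^{k-i}$, where $v=1-\varepsilon+\varepsilon s$. Let $\bar h_i$ be the sample mean of $h(W)$ among units with $i$ repairs. The estimator $\frac12+\sum_iw_i(\bar h_i-\frac12)$ has bias at most $\mathcal B(\mathcal D_d,\varepsilon)$ and standard deviation at most $\|w\|_2/(2\sqrt n)$.

On $|s|=1$ we have $|Q|\le2$ and $|v|^{-m}\le(1-2\varepsilon)^{-k}\le4^D\le4^d$. So the polynomial $\sum_iw_iv^{d-i}$, which has degree at most $d$ in $s$, is bounded there by $2\cdot4^d$. By the maximum principle, it is bounded by $2(8/\varepsilon)^d$ on $|s|\le2/\varepsilon$. That disk contains the circle $|v|=1$, so Parseval's identity gives $\|w\|_2\le2(8/\varepsilon)^d$.

(3) Form $N=\lfloor\varepsilon k\rfloor$ disjoint blocks of size $L=\lfloor k/N\rfloor$. Then $NL\ge k/2$. Also $L\ge(1-\varepsilon)/\varepsilon$, which gives $\theta:=(1-\varepsilon)^L\le1/2$. Let $g(A)$ be the product over blocks of a factor equal to 1 if $A$ misses the block and to $-\theta/(1-\theta)$ otherwise.

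If $i$ flaws in a block are repaired, its factor has mean $\{(1-\varepsilon)^{L-i}-\theta\}/(1-\theta)$. By convexity in $i$, this lies in $[0,i/L]$. The arithmetic–geometric mean inequality then gives
$$0\le P_Cg\le t:=(2d/k)^N\qquad\text{for all }C\in\mathcal D_d.$$
The claim is trivial if $t\ge1$. Otherwise, the binary systems for $(1\pm g)/2$ have Hellinger affinity at least $\sqrt{1-t^2}$ per unit. Their laws for $n$ units are thus within $t\sqrt n$ in total variation. Their targets are 0 and 1, so the mean absolute errors of any estimator in the two systems add to at least $1-t\sqrt n$. ∎
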